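# A Short Proof of Corrected Error Bounds for Order-Reduction Abstractions of Stable Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reduced-order model can replace a large system in safety verification only if their output mismatch is bounded at every instant. For balanced truncation of an asymptotically stable, minimal linear system, Tran, Nguyen, Xiang and Johnson (arXiv:1602.06417) bound this mismatch by an initial-state term plus an input term. The input term rests on a quoted $L_1$ estimate. We derive both terms directly from the two Lyapunov equations, without Hankel operators or the $H_\infty$ error bound. Two of the printed constants are false, so we prove corrected bounds under the same hypotheses. The initial-state term lacks a square root. For the input term, we show that the peak gain of the error at reduced order $k$, in Euclidean norms, is at most $8k+2$ times the sum of the discarded Hankel singular values. Examples refute the printed input bound for every $k$ and show that $8k+2$ is within a factor $\mathrm e/2<1.36$ of the best constant.

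## 1 Introduction

The cost of reachability analysis grows quickly with the number of state variables. Order reduction offers a remedy: one analyzes a small model and tightens the safety specification by a margin $\delta$ that covers the reduction error. The conclusion is sound only if $\delta$ is valid for all admissible initial states and inputs, at all times.

The main result of [Tran et al. (2016)] is such a margin for balanced truncation of an asymptotically stable, minimal linear system. Their Theorems 1 and 2 bound the error $e_1$ caused by the initial state, and their Theorem 3 bounds the error $e_2$ caused by the input. Most of the difficulty lies in the latter, which they reduce to a cited estimate for the $L_1$ norm of the impulse response error.

This note gives a short proof of the whole margin, including the $L_1$ estimate. Theorems 1 and 3 of the February 2016 preprint are false as printed, so their constants must change. The hypotheses do not change: the numbers of inputs and outputs are arbitrary, and Hankel singular values may be repeated.

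### 1.1 Related Work

Reduced models with error margins were used for reachability in [Han and Krogh (2004)], and margins from approximate bisimulation appear in [Girard and Pappas (2007)]. Balanced truncation is due to [Moore (1981)]. The contractivity of balanced dynamics, which underlies the first bound on $e_1$, is classical; see [Pernebo and Silverman (1982)].

The standard error estimate is the $H_\infty$ bound of [Enns (1984)] and [Glover (1984)], which controls energy rather than peak values. Its time-domain proofs remove one singular value at a time and use a quadratic function of the sum and the difference of the full and reduced states [Sandberg and Rantzer (2004); Redmann (2019)]. We borrow that function.

The closest earlier result is the a priori $L_1$ bound of [Lam and Anderson (1992)]. Tran et al. cite their $L_1$ estimate from the book [Obinata and Anderson (2001)]. We have not checked the constants in those two texts, and our counterexamples concern the statement in Tran et al. The $L_1$ norm of a stable impulse response is at most twice the sum of its Hankel singular values [Boyd and Doyle (1987); Glover et al. (1988)]. We borrow the device behind this inequality, which is to write the response at time $2t$ as a sum of products of responses at time $t$. Comparing such factors (Schmidt vectors) between a system and its approximations also occurs in the convergence theory of [Glover et al. (1988); Guiver and Opmeer (2014)].

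**Contributions and Organization.** This note provides:

(a) a self-contained proof of the corrected margin. Its key step is to run the sum-and-difference argument with *no input*, starting from a coordinate vector. The $L_1$ bound then follows from the Cauchy–Schwarz inequality;

(b) counterexamples to the two printed constants, and a lower bound showing that the corrected input constant is nearly optimal.

Section 2 fixes the setting. Section 3 states the bounds and compares the proof with the standard route. Section 4 presents the counterexamples, and Section 5 concludes. The proofs are collected in the Appendix.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. For functions on $[0,\infty)$, the corresponding Lebesgue norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. In particular, $\|u\|_\infty=\operatorname{ess\,sup}_t\|u(t)\|$.

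**Definition 1 (Full-order system).** The system $M_n$ is
$$\dot x=Ax+Bu,\qquad y=Cx,$$
with $x(t)\in\mathbb R^n$ and $y(t)\in\mathbb R^p$. The initial state $x_0$ lies in a bounded set $X_0$. The input is measurable and takes values in a bounded set $U\subset\mathbb R^m$.

As in Tran et al., we assume throughout that $A$ is asymptotically stable and that both gramians are positive definite, that is, $M_n$ is minimal.

**Definition 2 (Output abstraction, after Tran et al.).** A $k$-dimensional linear system with output $y_r$ is an *output abstraction* of $M_n$ with error bound $\delta\in\mathbb R^p$ if each $x_0\in X_0$ has a matching reduced initial state such that, under any common admissible input,
$$|y^i(t)-y_r^i(t)|\le\delta_i\qquad(t\ge0,\ 1\le i\le p).$$

Tran et al. also ask that $p<k$. Our bounds hold for every $1\le k<n$.

## 3 Output Abstractions from Balanced Truncation

### 3.1 Order Reduction

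Let $H$ be a balancing transformation. Thus both gramians of $(HAH^{-1},HB,CH^{-1})$ equal $\operatorname{diag}(\sigma_1,\dots,\sigma_n)$, where $\sigma_1\ge\dots\ge\sigma_n>0$ are the Hankel singular values.

For $1\le l\le n$, let $(A_l,B_l,C_l)$ be obtained by keeping the first $l$ balanced coordinates, and put $\Sigma_l=\operatorname{diag}(\sigma_1,\dots,\sigma_l)$. The leading blocks of the two Lyapunov equations read
$$A_l^T\Sigma_l+\Sigma_lA_l=-C_l^TC_l,\qquad A_l\Sigma_l+\Sigma_lA_l^T=-B_lB_l^T.\tag{1}$$
These are the only facts about balancing used in the proofs of the bounds.

The reduced system $M_k$ is $(A_k,B_k,C_k)$, started at $SHx_0$, where $S=(I_k\ \ 0)$. We denote the discarded tail by
$$\tau=\sigma_{k+1}+\dots+\sigma_n .$$

### 3.2 The Error Bound $\delta$

Let $\bar c_i$ be row $i$ of $(C_n\ \ {-C_k})$, and put
$$\bar A=\begin{pmatrix}A_n&0\\0&A_k\end{pmatrix},\qquad \bar x_0=\begin{pmatrix}Hx_0\\SHx_0\end{pmatrix},\qquad g(t)=C_n\mathrm e^{A_nt}B_n-C_k\mathrm e^{A_kt}B_k .$$
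By variation of constants, $y-y_r=e_1+e_2$, where
$$e_1^i(t)=\bar c_i\,\mathrm e^{\bar At}\bar x_0,\qquad e_2(t)=\int_0^tg(t-s)u(s)\,ds.\tag{2}$$

The following theorems are numbered as in Tran et al. Each holds under the assumptions of Section 2, for all $1\le k<n$, $1\le i\le p$ and $t\ge0$.

**Theorem 1.** *The zero-input error satisfies*
$$|e_1^i(t)|\le\sqrt{\lambda_{\max}(\bar c_i^T\bar c_i)}\ \sup_{x_0\in X_0}\|\bar x_0\| .$$

The proof is in Appendix A.1. The original statement omits the square root. This is a misprint, since the original proof arrives at the square of the inequality above.

**Theorem 2.** *If $P$ is symmetric, $\bar A^TP+P\bar A\le0$ and $\bar c_i^T\bar c_i\le P$, then*
$$|e_1^i(t)|\le\sup_{x_0\in X_0}\sqrt{\bar x_0^TP\bar x_0}.$$

This covers the trace-minimizing $P$ chosen by Tran et al. Their one-line argument is included in Appendix A.2 for completeness.

**Theorem 3.** *The impulse response error satisfies $\|g\|_1\le(8k+2)\tau$. Consequently,*
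$$|e_2^i(t)|\le\|e_2(t)\|\le(8k+2)\Big(\sum_{j=k+1}^n\sigma_j\Big)\|u\|_\infty .$$

The proof is in Appendix A.3.

**Remark 1.** The bound printed by Tran et al. is
$$|e_2^i(t)|\le\Big(2\sum_{j=k+1}^n(2j-1)\sigma_j\Big)\|u\|_\infty .\tag{3}$$
Section 4 shows that (3) can fail. Theorem 3 replaces the coefficient $4j-2$ of $\sigma_j$ by $8k+2$. The new coefficient is always less than twice the old one, and it is smaller than the old one for $j>2k+1$. Hence (3) is valid after doubling, and it is valid as it stands whenever $\sum_{j>k}(j-2k-1)\sigma_j\ge0$.

Adding the bounds of Theorems 1 and 3 gives the margin needed for verification.

**Corollary 1.** *Under the assumptions of Section 2, $M_k$ is an output abstraction of $M_n$ with*
$$\delta_i=\|\bar c_i\|\sup_{x_0\in X_0}\|\bar x_0\|+(8k+2)\,\tau\,\sup_{v\in U}\|v\| .$$
*The first term may be replaced by the bound of Theorem 2.*

**Discussion.** The shortest derivation of Theorem 3 that we know from published results works with the Hankel operator $\Gamma$ of $g$. It has three stages.

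1. The Enns–Glover theorem, with the comparison of the Hankel and $H_\infty$ norms, bounds the first $2k$ singular values of $\Gamma$ by $2\tau$.
2. The reduced Hankel operator has rank at most $k$, so Weyl's inequalities bound the sum of the remaining singular values by $\tau$.
3. The $L_1$ inequality recalled in Section 1.1, which uses a singular value decomposition of $\Gamma$, gives $\|g\|_1\le2(2k\cdot2\tau+\tau)$.

We therefore claim no novelty for the constant $8k+2$. The simplification is in the proof. Of stage 1, Appendix A.3 keeps only one derivative computation, with the input terms deleted. Stage 2 disappears. Stage 3 shrinks to the identity $\mathrm e^{2At}=\mathrm e^{At}\mathrm e^{At}$ in the coordinates already at hand, so the error system is never decomposed or rebalanced. The proof uses neither asymptotic stability of the truncations nor a gap between singular values.

## 4 Case Studies: Counterexamples and Tightness

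**A two-state system.** Take $k=1$ and
$$A=-\begin{pmatrix}1&0.3\sqrt{39}\\0.3\sqrt{39}&36\end{pmatrix},\qquad B=C^T=\begin{pmatrix}\sqrt{39}\\6\end{pmatrix}.$$
The eigenvalues of $A$ are $-0.9$ and $-36.1$, and (1) holds with $\sigma_1=39/2$ and $\sigma_2=1/2$. For $\|u\|_\infty=1$, (3) therefore asserts that $|e_2(t)|\le3$.

The full step response has initial slope $CB=75$ and final value $-CA^{-1}B=40$. The reduced step response is $39(1-\mathrm e^{-t})$. Their difference is thus
$$q(t)=\int_0^tg(s)\,ds=1+39\,\mathrm e^{-t}-\tfrac{6845}{176}\,\mathrm e^{-0.9t}-\tfrac{195}{176}\,\mathrm e^{-36.1t}.$$
Evaluation gives $q(0.1)>0.71$, $q(1)<-0.46$ and $q(10)>0.99$. Let $u=-1$ on $(9,\,9.9)$ and $u=1$ elsewhere. Then
$$e_2(10)=q(10)+2q(0.1)-2q(1)>3.33,$$
which contradicts (3). Theorem 3 gives the bound $5$.

**The missing square root.** Replace this system by $(\eta^2A,\eta B,\eta C)$ with $\eta>0$, which leaves the gramians unchanged. For $X_0=\{(0,1)^T\}$ we have $\|\bar x_0\|=1$, $e_1(0)=6\eta$ and $\lambda_{\max}(\bar c_1^T\bar c_1)=114\eta^2$. Without the square root, Theorem 1 fails for $\eta<1/19$.

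**Arbitrary reduced order.** The failure of (3) is not confined to $k=1$.

**Proposition 1.** *Let $k\ge1$ and $0<\gamma<2+16k/\mathrm e$. There is an asymptotically stable, minimal, single-input single-output system of order $k+1$, with $\sigma_k>\sigma_{k+1}$, such that $|e_2(t)|>\gamma\sigma_{k+1}$ for some time $t$ and some input with $\|u\|_\infty=1$.*

The proof is in Appendix A.4. For $n=k+1$, the coefficient in (3) is $4k+2<2+16k/\mathrm e$. So (3) fails for every $k$, including cases with $p<k$. These systems have one input, so no other choice of $\ell_r$ norm on the input space rescues it. Since $(8k+2)/(2+16k/\mathrm e)<\mathrm e/2$, the constant of Theorem 3 is within a factor $\mathrm e/2$ of optimal.

## 5 Conclusion and Future Work

For balanced truncation of an asymptotically stable, minimal linear system, a sound output margin follows from the Lyapunov equations by differentiating quadratic forms and applying Cauchy–Schwarz. The specification transformations of Tran et al. take $\delta$ as given, so Corollary 1 can be used in place of their margin. We have not recomputed their benchmarks. The best constant in Theorem 3 lies between $2+16k/\mathrm e$ and $2+8k$, and we leave its exact value open.

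## Appendix: Proofs

The substitution $(A_l,B_l,C_l)\mapsto(A_l^T,C_l^T,B_l^T)$ exchanges the two equations in (1) and commutes with truncation. We call it *duality*.

By (1), the derivative of $x^T\Sigma_lx$ along $\dot x=A_lx$ is $-\|C_lx\|^2$. Hence, for $v\in\mathbb R^l$,
$$(\mathrm e^{A_lt}v)^T\Sigma_l(\mathrm e^{A_lt}v)+\int_0^t\|C_l\mathrm e^{A_ls}v\|^2\,ds=v^T\Sigma_lv.\tag{4}$$

### A.1 Proof of Theorem 1

Let $T=\mathrm e^{A_lt}$ and $\rho=\|T\|$. Choose unit singular vectors with $Tv=\rho w$ and $T^Tw=\rho v$. By (4) and its dual,
$$\rho^2\,w^T\Sigma_lw\le v^T\Sigma_lv,\qquad \rho^2\,v^T\Sigma_lv\le w^T\Sigma_lw .$$
Adding these gives $\rho\le1$. Taking $l=n$ and $l=k$, we get $\|\mathrm e^{\bar At}\|\le1$. By (2), $|e_1^i(t)|\le\|\bar c_i\|\|\bar x_0\|$, and $\|\bar c_i\|^2=\lambda_{\max}(\bar c_i^T\bar c_i)$. ∎

### A.2 Proof of Theorem 2

Along $\bar x(t)=\mathrm e^{\bar At}\bar x_0$ the form $\bar x^TP\bar x$ does not increase, so $|\bar c_i\bar x(t)|^2\le\bar x(t)^TP\bar x(t)\le\bar x_0^TP\bar x_0$. ∎

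### A.3 Proof of Theorem 3

For $j\le l$, let $\phi_j^l(t)$ and $\psi_j^l(t)$ be the $j$th columns of $C_l\mathrm e^{A_lt}$ and $B_l^T\mathrm e^{A_l^Tt}$. By (4) and its dual,
$$\|\phi_j^l\|_2\le\sqrt{\sigma_j},\qquad\|\psi_j^l\|_2\le\sqrt{\sigma_j}.\tag{5}$$

*Removing one state.* Fix $j<l$. Let $x$ solve $\dot x=A_lx$. Let $\xi$ be a free trajectory of $A_{l-1}$, with a zero appended as its $l$th entry. Start both at the $j$th coordinate vector. The residual $r=A_l\xi-\dot\xi$ vanishes outside its last entry. The vectors $z=x-\xi$ and $w=x+\xi$ satisfy
$$\dot z=A_lz+r,\qquad\dot w=A_lw-r,\qquad z_l=w_l,\qquad C_lz=\phi_j^l-\phi_j^{l-1}.$$
Put $V=z^T\Sigma_lz+\sigma_l^2\,w^T\Sigma_l^{-1}w$. Using (1), with the second equation multiplied by $\Sigma_l^{-1}$ on both sides,
$$\dot V=-\|C_lz\|^2-\sigma_l^2\|B_l^T\Sigma_l^{-1}w\|^2+2\sigma_lr_l(z_l-w_l)\le-\|C_lz\|^2 .$$
Since $V\ge0$ and $V(0)=4\sigma_l^2/\sigma_j$, integration gives $\|\phi_j^l-\phi_j^{l-1}\|_2\le2\sigma_l/\sqrt{\sigma_j}$. Summing over $l=k+1,\dots,n$ and applying duality, we obtain for $j\le k$
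$$\|\phi_j^n-\phi_j^k\|_2\le\frac{2\tau}{\sqrt{\sigma_j}},\qquad\|\psi_j^n-\psi_j^k\|_2\le\frac{2\tau}{\sqrt{\sigma_j}}.\tag{6}$$

*Splitting time in half.* Since $C_l\mathrm e^{2A_lt}B_l=\sum_{j\le l}\phi_j^l(t)\psi_j^l(t)^T$, we have
$$g(2t)=\sum_{j\le k}\Big[(\phi_j^n-\phi_j^k)(\psi_j^n)^T+\phi_j^k(\psi_j^n-\psi_j^k)^T\Big]+\sum_{j>k}\phi_j^n(\psi_j^n)^T,$$
with the right side evaluated at $t$. Apply Cauchy–Schwarz to each product, using (5) and (6). The factors $\sqrt{\sigma_j}$ cancel in the first sum, leaving
$$\|g\|_1=2\int_0^\infty\|g(2t)\|\,dt\le2\big[k(2\tau+2\tau)+\tau\big]=(8k+2)\tau .$$
By (2), $\|e_2(t)\|\le\|g\|_1\|u\|_\infty$. ∎

### A.4 Proof of Proposition 1

This proof is not needed for Theorems 1–3. The input $u(s)=\operatorname{sign}g(t-s)$ on $[0,t]$ gives $e_2(t)=\int_0^t|g|$. It therefore suffices to find a system with $\|g\|_1>\gamma\sigma_{k+1}$. Hats denote Laplace transforms, and functions are extended by zero to negative times.

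*Choice of poles.* For $a>0$, let $f_a(t)=4a(at-1)\mathrm e^{-at}$, the derivative of $-4at\,\mathrm e^{-at}$. Then
$$\int_0^\infty f_a=0,\qquad\|f_a\|_1=\frac8{\mathrm e},\qquad1+\hat f_a(s)=\Big(\frac{s-a}{s+a}\Big)^2 .$$
Fix $F\in L_1$ and let $a\to\infty$. The mass of $f_a(t)=af_1(at)$ concentrates at $0$, so $\|F+f_a\|_1\to\|F\|_1+8/\mathrm e$. Since $f_1$ has integral zero and translation is continuous in $L_1$,
$$\|F*f_a\|_1\le\int_0^\infty|f_1(\theta)|\,\|F(\cdot-\theta/a)-F\|_1\,d\theta\to0 .$$
Start from $F=0$ and apply $F\mapsto F+f_a+F*f_a$ a total of $k$ times, taking $a$ large enough each time. This yields $0<a_1<\dots<a_k$ and $F\in L_1$ with
$$1+\hat F=\Theta^2,\qquad\Theta(s)=\prod_{i=1}^k\frac{s-a_i}{s+a_i},\qquad2(1+\|F\|_1)>\gamma.\tag{7}$$

*The system.* Let $D=\operatorname{diag}(a_1,\dots,a_k)$, $b=(1,\dots,1)^T$ and $W=[1/(a_i+a_j)]$. Then $DW+WD=bb^T$. Also $W>0$, because it is the Gram matrix of the independent functions $\mathrm e^{-a_it}$. For $\varepsilon>0$, put $d=(W+\varepsilon I)^{-1}b$ and
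$$A=-\begin{pmatrix}D&d\\d^T&1/(2\varepsilon)\end{pmatrix},\qquad B=C^T=\begin{pmatrix}b\\1\end{pmatrix}.$$
Both Lyapunov equations are solved by $\operatorname{diag}(W,\varepsilon)$. For small $\varepsilon$, the matrix $A$ is negative definite and $\varepsilon<\lambda_{\min}(W)$. The system is then stable and minimal, and an orthogonal change of the first $k$ coordinates balances it. Thus $\sigma_k>\sigma_{k+1}=\varepsilon$, and $M_k$ is equivalent to $(-D,b,b^T)$.

*The limit.* Write $g_\varepsilon$ for the impulse response error, and put $R=(sI+D)^{-1}$ for $s>0$. Block inversion gives
$$\frac{\hat g_\varepsilon(s)}{\varepsilon}=\frac{(1-d^TRb)^2}{\tfrac12+\varepsilon(s-d^TRd)}\ \longrightarrow\ 2\,(1-b^TW^{-1}Rb)^2\qquad(\varepsilon\to0).$$
Since $bb^TW^{-1}=D+WDW^{-1}$, the determinant formula for a rank-one update gives
$$1-b^TW^{-1}Rb=\frac{\det(sI-WDW^{-1})}{\det(sI+D)}=\Theta(s).$$

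Suppose that $\|g_\varepsilon\|_1\le\gamma\varepsilon$ for all small $\varepsilon$. Along some sequence $\varepsilon\to0$, the measures $\varepsilon^{-1}g_\varepsilon(t)\,dt$ then converge weak-$*$ in the dual of $C_0([0,\infty))$ to a measure $\mu$ of total variation at most $\gamma$. Testing against $\mathrm e^{-st}$ gives $\hat\mu=2\Theta^2$.

By uniqueness of Laplace transforms, $\mu$ is a mass $2$ at the origin plus $2F(t)\,dt$. Its total variation is $2(1+\|F\|_1)$, which exceeds $\gamma$ by (7). This contradiction proves the proposition. ∎
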